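# A Complexity Dichotomy for Binary and Unit-Demand EFX Orientation on Induced-Minor-Closed Graph Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the EFX orientation problem, agents are the vertices of a simple graph and goods are its edges. Each good must go to one of its endpoints so that the result is envy-free up to any good. Blažej, Gupta, Ramanujan and Strulo studied which graph structures make this problem tractable for symmetric binary valuations. They showed that it is easy on graphs of bounded treewidth and NP-hard on planar graphs.

We determine its complexity on every graph class closed under vertex deletion and edge contraction. The answer depends on one parameter: the size $\lambda$ of a largest induced matching whose endpoints form a well-linked set. For binary additive, unit-demand and lexicographic valuations, symmetric or not, we solve the problem in time $n^{O(\lambda^3)}$. On every induced-minor-closed class with unbounded $\lambda$, the problem is NP-hard even for symmetric binary valuations. The lower bound rests on a grid theorem for $\lambda$. For the same valuations, we also classify all classes defined by one forbidden induced minor or one forbidden induced subgraph.

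## 1 Introduction

Indivisible goods cannot always be divided without envy. A central relaxation is *envy-freeness up to any good* (EFX) [3]: any envy must disappear when an arbitrary good is removed from the envied bundle. EFX allocations are hard to understand in general, so much work has concentrated on instances with combinatorial structure.

**Our setting.** In the model of Christodoulou, Fiat, Koutsoupias and Sgouritsa [4], agents are vertices, goods are edges, and agents value only their incident edges. An *EFX orientation* is an EFX allocation that gives every edge to an endpoint. Deciding whether one exists is NP-complete [4]. Zeng and Mehta [19] showed that bipartite graphs have one for all valuations, and Zeng [18] characterized the graphs with this property.

The closest work to ours is that of Blažej, Gupta, Ramanujan and Strulo [2], who investigated when the decision problem is tractable. For symmetric binary valuations, they gave linear-time algorithms on graphs of bounded treewidth and on graphs one edge away from bipartite. They proved NP-hardness on planar graphs and on graphs two edges away from bipartite. Further algorithms are known for bounded slim tree-cut width [6], and for bounded treewidth with polynomially bounded additive values [8]. All of these positive conditions on the graph exclude large cliques. Additional related work is discussed in the appendix.

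**Our contributions.** We find the boundary of tractability for all *induced-minor-closed* classes, that is, classes closed under deleting vertices and contracting edges. These include every minor-closed class, as well as dense classes such as split graphs, cographs, interval graphs and chordal graphs.

A vertex set $X$ is *well-linked* if every separation $(A,B)$ of the graph satisfies $|A\cap B|\ge\min\{|A\cap X|,|B\cap X|\}$. Define
$$\lambda(G)=\max\{|M| : M \text{ is an induced matching of } G \text{ and } V(M) \text{ is well-linked}\}.$$
Our algorithm handles *non-compensatory* valuations, in which no bundle of worse goods makes up for a better good. Binary additive, unit-demand and lexicographic valuations are all of this kind.

**Theorem 1.** *Let $\mathcal C$ be an induced-minor-closed class of graphs.*

- *If $\lambda$ is bounded on $\mathcal C$, then EFX-Orientation on $\mathcal C$ is solvable in polynomial time for non-compensatory valuations.*
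- *Otherwise, it is NP-hard on $\mathcal C$, even for symmetric binary valuations.*

The positive half needs no closure assumption.

**Theorem 2.** *For every $k\ge1$, EFX-Orientation with non-compensatory valuations can be solved in time $n^{O(k^3)}$ on $n$-vertex graphs with $\lambda<k$. The algorithm finds an EFX orientation if one exists.*

The parameter $\lambda$ is at most linear in treewidth, and it is also bounded on many dense classes.

| Graph class | $\lambda$ | Symmetric binary valuations |
|---|---|---|
| Bounded treewidth | bounded | linear time [2] |
| Split; complete multipartite; bounded independence number | bounded | polynomial time, Theorem 2 |
| Planar | unbounded | NP-hard [2] |
| Cographs; interval; chordal | unbounded | NP-hard, Lemma 18 |

For the negative half, we identify the unavoidable induced minors of graphs with large $\lambda$. An *$m$-flower* consists of a clique $\{c_1,c_1',\dots,c_m,c_m'\}$, a disjoint induced matching $y_1y_1',\dots,y_my_m'$ whose edges are called *petals*, and the edges $y_ic_i$ and $y_i'c_i'$. Any further edges between the clique and the petals are allowed.

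**Theorem 3.** *For every $m$ there is an $\ell$ such that every graph with $\lambda\ge\ell$ has the $m\times m$ grid or an $m$-flower as an induced minor. Conversely, a graph with the $3m\times3m$ grid or an $m$-flower as an induced minor has $\lambda\ge m$.*

When one graph is forbidden, the boundary can be written down explicitly. Here $\vee$ denotes the join of graphs and $+$ their disjoint union.

**Theorem 4.** *Fix a graph $H$. EFX-Orientation with non-compensatory valuations is solvable in polynomial time*

1. *on $H$-induced-minor-free graphs, if $H$ is an induced minor of $K_1\vee sK_2$ or $K_2\vee(K_2+sK_1)$ for some $s$;*
2. *on graphs with no induced subgraph $H$, if $H$ is an induced subgraph of $P_3$ or $sK_2$ for some $s$.*

*In each case, for every other $H$ the problem is NP-hard, even for symmetric binary valuations.*

Finally, the exponent in Theorem 2 must grow with $k$ unless FPT = W[1].

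**Theorem 5.** *EFX-Orientation with symmetric binary valuations is W[1]-hard parameterized by $\lambda$.*

Statements marked (♣) are proved in the appendix.

## 2 Preliminaries

*Graph instance.* Let $G=(V,E)$ be a simple graph with $n$ vertices. Each agent $v$ has a monotone valuation $f_v$, with $f_v(\emptyset)=0$, that depends only on the edges incident to $v$. Write $w_v(e)=f_v(\{e\})$.

An orientation gives each edge to one endpoint, and $X_v$ denotes the bundle of $v$. Agent $u$ *strongly envies* $v$ if $f_u(X_v\setminus\{g\})>f_u(X_u)$ for some $g\in X_v$. As in [2], the good $g$ may have value zero.

> **EFX-Orientation**
>
> **Input:** A simple graph and the agents' valuations.
>
> **Question:** Is there an orientation with no strong envy?

*Valuations.* A valuation $f_v$ is *non-compensatory* if, whenever $w_v(e)>0$ and $w_v(g)<w_v(e)$ for all $g\in X$, we have $f_v(X)<w_v(e)$. Our algorithm only compares the numbers $w_v(e)$ with each other and with zero. We count each comparison as one step.

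An instance is *symmetric binary* if valuations are additive and each edge has the same value, 0 or 1, for both endpoints. The 0-edges form the spanning subgraph $G_0$, and the 1-edges form $G_1$. The neighborhood of $v$ in $G_1$ is $N_1(v)$.

*Graphs.* For $C\subseteq V$, let $N(C)$ be the set of vertices outside $C$ with a neighbor in $C$, and let $N[C]=C\cup N(C)$. For a vertex set $Z$, we abbreviate $Z\cup\{v\}$ to $Z+v$.

A *separation* is a pair $(A,B)$ with $A\cup B=V$ and no edge between $A\setminus B$ and $B\setminus A$. Its *order* is $|A\cap B|$. Subsets of well-linked sets are well-linked. A *model* of $H$ in $G$ assigns disjoint connected *branch sets* to the vertices of $H$, with adjacent vertices receiving adjacent sets.

Let $\mu(G)$ be the size of a largest induced matching, so that $\lambda(G)\le\mu(G)$. Also $\lambda(G)\le\frac32(\mathrm{tw}(G)+1)$. Indeed, for every set $X$, some separation of order at most $\mathrm{tw}(G)+1$ has at least a third of $X$ in each side.

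**Proposition 6** ([1, 16]). *If $\mu(G)<k$, then $G$ has $n^{O(k)}$ maximal independent sets, and they can be listed in time $n^{O(k)}$.*

## 3 Basic Properties of EFX Orientations

### 3.1 Roots and states

Our reductions use the following characterization, due to Zeng and Mehta and stated in this form by Blažej et al.

**Proposition 7** ([19, 2]). *Consider a symmetric binary instance in which $G_1$ is a forest without isolated vertices. It has an EFX orientation if and only if one can choose a root in each tree so that the union of the roots' 1-neighborhoods is independent in $G_0$.*

For the algorithm we need a local description that allows more general valuations. A *state* of $v$ is a pair $\sigma(v)=(s_v,p_v)$, where $s_v\in\{0,1\}$ and $p_v$ is an incident edge or $\bot$. Set $w_v(\bot)=0$. We say that $v$ *picks* $p_v$. The bit $s_v=1$ means that $v$ will receive nothing besides its pick.

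An edge $e=uv$ is *satisfied* if:

- **(E1)** at most one endpoint picks $e$;
- **(E2)** $w_u(e)>w_u(p_u)$ implies $\sigma(v)=(1,e)$, and likewise with $u$ and $v$ exchanged;
- **(E3)** if $s_u=s_v=1$, then an endpoint picks $e$.

**Lemma 8** (♣). *An instance with non-compensatory valuations has an EFX orientation if and only if some assignment of states satisfies every edge. Such an assignment yields an EFX orientation in linear time.*

In particular, only the values of single edges matter. Our hardness results therefore also hold for unit-demand valuations with values in $\{0,1\}$.

### 3.2 A case that reduces to matching

Suppose that the vertices allowed to have $s_v=1$ form an independent set. Then the problem reduces to bipartite matching, even if the available states are restricted in a controlled way.

**Lemma 9.** *Let $L\subseteq R\subseteq V$ with $L$ independent, and call the edges of $G[R]$ inner edges. Suppose each $v\in R$ has a list $\Sigma_v$ of states such that, for all inner edges $e,e'$ at $v$:*

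- **(L1)** *if $v\notin L$, all states in $\Sigma_v$ have $s_v=0$;*
- **(L2)** *if $(s,e)\in\Sigma_v$ and $w_v(e')=w_v(e)$, then $(s,e')\in\Sigma_v$;*
- **(L3)** *if $(0,p)\in\Sigma_v$ and $w_v(e)\ge w_v(p)$, then $(0,e)\in\Sigma_v$.*

*In polynomial time one can choose states from the lists that satisfy all inner edges, or decide that this is impossible.*

*Proof.* Call $v\in L$ *flexible* if $(1,e)\in\Sigma_v$ for some most valuable inner edge $e$ at $v$. By (L2), this then holds for every such edge. All other vertices of $R$ are *rigid*.

For $u\in R$, let $t_u$ be the largest value $w_u(uv)$ over rigid neighbors $v$, or zero if there are none. A vertex $u\in L$ has only rigid neighbors in $R$, so $t_u$ is at least the value of each of its inner edges.

Consider the relaxed problem of choosing states from the lists so that $w_u(p_u)\ge t_u$ for all $u$ and no inner edge is picked twice. A vertex that can meet its threshold without picking an inner edge may do so. The remaining vertices must be matched to distinct inner edges. Thus the relaxed problem is solvable in polynomial time.

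Every solution of the original problem solves the relaxed one. Otherwise, $w_u(uv)>w_u(p_u)$ for some rigid $v$. Then (E2) gives $\sigma(v)=(1,uv)$, so $v\in L$. All neighbors of $v$ in $R$ have $s=0$, so by (E2) the edge $uv$ is a most valuable inner edge at $v$. This makes $v$ flexible, a contradiction.

Conversely, take a solution of the relaxed problem and modify it in two steps.

1. Every flexible vertex that picks an inner edge picks a most valuable one. Set its bit to 1.
2. Each $u\in R\setminus L$ considers the edges $uv$ with $v$ flexible and $p_v\ne uv$. If the best of these is better than $p_u$, then $u$ picks it instead. This is allowed by (L1) and (L3).

Condition (E1) is preserved, and (E3) holds because $L$ is independent. For (E2), suppose $w_u(uv)>w_u(p_u)$ for an inner edge $uv$. The threshold forces $v$ to be flexible, so $u\notin L$. Step 2 forces $p_v=uv$, and Step 1 gives $s_v=1$. ∎

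## 4 Tractability: Graphs of Bounded $\lambda$

Throughout this section, $\lambda(G)<k$ and $\kappa=100k^3$.

The algorithm solves subproblems on connected sets with at most $2\kappa$ neighbors. If a small separator splits these neighbors evenly, it recurses as in the treewidth algorithm of Robertson and Seymour [15]. Otherwise, the neighbors point to a highly connected region. We show that polynomially many guesses reduce this region to Lemma 9.

### 4.1 Robust sets

Let $W\subseteq V$ with $|W|\le2\kappa$. Call a vertex set *big* if it contains more than $\kappa$ vertices of $W$. Any two big sets intersect. We call $W$ *robust* if $G-Y$ has a big component for every $Y$ with $|Y|<\kappa$. This component is unique, and we denote its vertex set by $\beta(Y)$.

Fix a robust set $W$ for Sections 4.1 and 4.2, and write $d(C)=|N(C)|$. For $|Y|<\kappa$, we have:

- **(B1)** Every connected big set disjoint from $Y$ lies in $\beta(Y)$. In particular, enlarging $Y$ can only shrink $\beta(Y)$.
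- **(B2)** If $C$ is big and $N(C)\subseteq Y$, then $\beta(Y)\subseteq C$.
- **(B3)** Always $d(C\cap C')+d(C\cup C')\le d(C)+d(C')$. If $C,C'$ are big and $d(C)+d(C')<\kappa$, then $C\cap C'$ is big.

The first two facts hold because big sets intersect. The inequality in (B3) is submodularity of neighborhood size. The second part of (B3) follows from (B2) with $Y=N(C)\cup N(C')$.

Following the rank function of a tangle [14], define
$$r(X)=\min\{d(C): C\text{ is big and }C\cap X=\emptyset\}.$$
If $X\cap\beta(Y)=\emptyset$, then $r(X)\le|Y|$. In particular, $r(X)\le|X|$ when $|X|<\kappa$. By (B3), $r(X\cup X')\le r(X)+r(X')$ whenever the right side is less than $\kappa$.

**Observation 10.** *If $r(X)=|X|<\kappa$, then $X$ is well-linked.*

*Proof.* Suppose $(A,B)$ has order less than both $|A\cap X|$ and $|B\cap X|$. By symmetry, assume $\beta(A\cap B)\subseteq B\setminus A$. Then $Y=(A\cap B)\cup(X\setminus A)$ has fewer than $|X|$ vertices, and $\beta(Y)$ misses $X$. This contradicts $r(X)=|X|$. ∎

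For $|Z|+1<\kappa$, define the *main block* of $G-Z$ by
$$\mathrm{bl}(Z)=\{x\in\beta(Z): x\in\beta(Z+v)\text{ for every }v\ne x\}.$$
The rest of $G-Z$ attaches to the main block only at cut vertices.

**Lemma 11** (♣). *Let $P$ be a component of $G-Z-\mathrm{bl}(Z)$. Then $P$ has at most one neighbor in $\mathrm{bl}(Z)$, and $|N[P]\cap W|<\kappa$.*

### 4.2 The structure of a highly connected region

We first show how to remove the pairs of vertices that fail to increase the rank by two.

**Lemma 12.** *Suppose $r(X)=\rho\le16k^3$. There is a set $Z$ with $|Z|\le3\rho$ and $X\cap\beta(Z)=\emptyset$ such that*
$$r(X\cup\{x,y\})\ge\rho+2\qquad\text{for all distinct }x,y\in\mathrm{bl}(Z).$$

*Proof.* Let $C_0$ be inclusion-minimal among the big sets that avoid $X$ and have $\rho$ neighbors. Every big proper subset of $C_0$ has at least $\rho+1$ neighbors. Let $\mathcal F$ consist of the inclusion-minimal sets among the big subsets of $C_0$ with exactly $\rho+1$ neighbors.

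For distinct $C,C'\in\mathcal F$, the set $C\cap C'$ is a big proper subset of $C$, so $d(C\cap C')\ge\rho+2$. By (B3), $d(C\cup C')\le\rho$. Hence $C\cup C'=C_0$, and so $N(C_0)\subseteq N(C)\cup N(C')$. The sets $N(C_0)\setminus N(C)$, for $C\in\mathcal F$, are therefore pairwise disjoint.

Call $C\in\mathcal F$ *exceptional* if $N(C_0)\setminus N(C)\neq\emptyset$. In that case,
$$|N(C)\setminus N(C_0)|=|N(C_0)\setminus N(C)|+1\le2\,|N(C_0)\setminus N(C)|.$$
Let $Z$ be the union of $N(C_0)$ and all $N(C)$ with $C$ exceptional. Then $|Z|\le3\rho$, and $\beta(Z)\subseteq C_0$ misses $X$. Every member of $\mathcal F$, exceptional or not, has at most one neighbor outside $Z$.

Now let $x,y\in\mathrm{bl}(Z)$ be distinct. Suppose a big set $C^*$ avoids $X\cup\{x,y\}$ and has $d(C^*)\le\rho+1$. The big set $C^*\cup C_0$ avoids $X$, so it has at least $\rho$ neighbors. By (B3), $C^*\cap C_0$ is big and has at most $\rho+1$ neighbors. It misses $x\in C_0$, so it has exactly $\rho+1$ neighbors and contains some $C\in\mathcal F$.

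Choose $v$ with $N(C)\subseteq Z+v$. By (B2), $\beta(Z+v)\subseteq C$, so $\beta(Z+v)$ contains neither $x$ nor $y$. One of these vertices differs from $v$, contrary to the definition of $\mathrm{bl}(Z)$. ∎

Call a vertex $u$ *heavy* if $u\in\beta(Y)$ for every $Y$ with $|Y|<2k$ and $u\notin Y$. Call it *light* otherwise. Let $U$ be the set of heavy vertices. The next lemma is where the bound on $\lambda$ is used.

**Lemma 13.**

1. *$\mu(G[U])<k$.*
2. *For every independent set $I\subseteq U$, there is a set $Z$ with $|Z|\le48k^3$ such that $\mathrm{bl}(Z)\setminus(U\setminus I)$ is independent.*

*Proof.* (1) Let $X$ consist of $2k$ heavy vertices, and let $C$ be big with $d(C)<2k$. Some $u\in X$ lies outside $N(C)$, and then $u\in\beta(N(C))\subseteq C$. Hence $r(X)=2k$, and $X$ is well-linked by Observation 10. Since $\lambda(G)<k$, the set $X$ is not the vertex set of an induced matching.

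(2) For each light vertex $y$, fix $Y_y$ with $|Y_y|<2k$ and $y\notin Y_y\cup\beta(Y_y)$. Then $N[y]$ misses $\beta(Y_y)$, so $r(N[y])<2k$. Moreover, every heavy neighbor of $y$ lies in $Y_y$.

Suppose no suitable $Z$ exists. We construct edges $e_1,\dots,e_{4k^2}$, each of whose endpoints is light or belongs to $I$. Put
$$S_i=e_1\cup\dots\cup e_i,\qquad T_i=S_i\cup\bigcup_{y\in S_i\setminus U}N[y],$$
with $S_0=T_0=\emptyset$. Subadditivity gives $r(T_i)\le4ki\le16k^3$.

To choose $e_i$, apply Lemma 12 to $T_{i-1}$. The resulting set $Z$ has at most $48k^3$ vertices, so by assumption $\mathrm{bl}(Z)\setminus(U\setminus I)$ contains an edge. Take this edge as $e_i$. It is disjoint from $T_{i-1}$, and $r(T_{i-1}\cup e_i)\ge r(T_{i-1})+2$.

Let $C$ and $C'$ attain $r(T_{i-1})$ and $r(S_i)$. Their intersection is big and avoids $T_{i-1}\cup e_i$. Their union avoids $S_{i-1}$. Thus (B3) gives
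$$r(T_{i-1})+r(S_i)\ge r(T_{i-1}\cup e_i)+r(S_{i-1}),$$
and hence $r(S_i)\ge r(S_{i-1})+2$. By Observation 10, $S_{4k^2}$ is well-linked.

It remains to extract an induced matching. Consider an edge of $G$ joining $e_i$ to $e_j$, where $i<j$. Its endpoint in $e_i$ is heavy, since $e_j$ avoids $T_{j-1}$. Its endpoint in $e_j$ is therefore light, since $I$ is independent. A light vertex has fewer than $2k$ heavy neighbors, so $e_j$ is joined to fewer than $4k$ earlier edges.

Greedy coloring now partitions the $4k^2$ edges into at most $4k$ induced matchings. One of them has at least $k$ edges, and its vertex set is well-linked. This contradicts $\lambda(G)<k$. ∎

### 4.3 The algorithm

*Proof of Theorem 2.* A *piece* is a nonempty connected set $D$ with $|N(D)|\le2\kappa$. Each piece $D$ is a component of $G-N(D)$, so all pieces can be listed in time $n^{O(\kappa)}$.

For each piece $D$ and each assignment of states to $N(D)$, we determine whether the assignment *extends* to $D$. This means that $D$ can be given states so that every edge with an endpoint in $D$ is satisfied. We store one extension if there is one. A vertex has at most $2n$ states, so the table has $n^{O(\kappa)}$ entries. The components of $G$ are pieces, so by Lemma 8 the table solves the problem.

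Process the pieces by increasing size. Fix $D$, states on $W=N(D)$, and an arbitrary vertex $x\in D$. Test by exhaustive search whether $W$ is robust.

**Case 1: $W$ is not robust.** Choose $Y$ with $|Y|<\kappa$ such that each component of $G-Y$ has at most $\kappa$ vertices of $W$. Let $F=(Y\cap D)+x$.

A component $D'$ of $G[D\setminus F]$ lies in one component of $G-Y$. Its neighbors lie in $Y+x$ or are vertices of $W$ in that component. Hence $D'$ is a smaller piece. Try all states on $F$, check the edges from $F$ to $F\cup W$, and consult the table for each $D'$.

**Case 2: $W$ is robust.** Compute the set $U$ of heavy vertices. Enumerate all maximal independent sets $I$ of $G[U]$ and all sets $Q\subseteq U\cap D$ with $|Q|\le6k$. By Lemma 13(1) and Proposition 6, there are $n^{O(k)}$ choices. For each choice, find a set $Z$ as in Lemma 13(2) by exhaustive search, and put
$$F=(Z\cap D)\cup Q\cup\{x\},\qquad R=(\mathrm{bl}(Z)\cap D)\setminus F,\qquad L=R\setminus(U\setminus I).$$
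Then $|F|\le\kappa$ and $L$ is independent.

Each component $D'$ of $G[D\setminus(F\cup R)]$ lies in a component of $G-Z-\mathrm{bl}(Z)$. By Lemma 11, it has at most one neighbor in $R$ and at most $\kappa-1$ neighbors in $W$. Its other neighbors lie in $F$. So $D'$ is again a smaller piece.

Try every assignment on $F$ that satisfies the edges from $F$ to $F\cup W$ and extends to each $D'$ with no neighbor in $R$. For $v\in R$, let $\Sigma_v$ consist of the states of $v$ that

- have $s_v=0$ if $v\notin L$;
- satisfy all edges from $v$ to $F\cup W$; and
- together with the states on $F\cup W$, extend to every $D'$ adjacent to $v$.

These lists can be read from the table, because $v$ is the only neighbor of such a $D'$ in $R$.

We check the hypotheses of Lemma 9. Condition (L1) is immediate. For an edge $g$ at $v$ that is not an inner edge, (E1)–(E3) depend on the state of $v$ only through $s_v$, the value $w_v(p_v)$, and whether $p_v=g$. This proves (L2).

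For (L3), replace $(0,p)$ by $(0,e)$, where $e$ is inner and $w_v(e)\ge w_v(p)$. A satisfied non-inner edge $g=vu$ remains satisfied. Indeed, $v$ does not pick $g$, and (E3) is vacuous. The premise of (E2) for $v$ can only become false. The premise for $u$ was already false, since $s_v=0$.

Apply Lemma 9, and accept if it succeeds for some choice. Its solution combines with the stored extensions to give an extension to $D$.

Conversely, suppose an extension $\sigma$ exists. Let $S=\{v\in U\cap D:s_v=1\}$, and let $M$ be a maximal matching of $G[S]$. By (E3), every edge of $G[S]$ is picked by an endpoint. So the endpoints of any $j$ edges of $M$ span at most $2j$ edges, of which at most $j$ lie outside $M$.

Form a graph on $M$ in which two members are adjacent if an edge of $G$ joins them. By this count, the graph is 2-degenerate and hence 3-colorable. Each color class is an induced matching of $G[U]$, so $|M|<3k$.

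Take $Q=V(M)$, and extend the independent set $S\setminus Q$ to a maximal independent set $I$ of $G[U]$. For this choice, every vertex of $R\setminus L$ has $s_v=0$ in $\sigma$. When the algorithm tries $\sigma$ on $F$, the states of $\sigma$ on $R$ belong to the lists. The algorithm therefore accepts.

Each table entry takes time $n^{O(\kappa)}$, so the total is $n^{O(k^3)}$. ∎

## 5 Dichotomy I: Induced-Minor-Closed Classes

### 5.1 Preparing for NP-hardness: unavoidable induced minors

We use three known results. The first is the tangle form of the grid theorem [14], stated as 1.1 in [11]. We specialize it to the tangle of a well-linked set $X$. This tangle consists of the separations $(A,B)$ of order less than $|X|/3$ with $|A\cap X|\le|A\cap B|$. A *row* or *column* of a grid model means the union of the corresponding branch sets.

**Proposition 14** ([14, 11]). *For every $q$, the following holds for every sufficiently large well-linked set $X$ in any graph $G$. There is a model of the $q\times q$ grid in $G$ such that no separation $(A,B)$ of order less than $q$ with $|A\cap X|\le|A\cap B|$ has a row contained in $A$.*

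**Proposition 15** (Fomin, Golovach and Thilikos [7]). *For all $t,m$ there is a $q$ such that every graph of treewidth at least $q$ has a $K_t$ minor or has the $m\times m$ grid as an induced minor.*

Call a vertex set $Z$ *knitted* if, for every partition of $Z$ into nonempty parts, there are disjoint connected subgraphs that meet $Z$ in exactly these parts.

**Proposition 16** (Robertson and Seymour [15, Section 5]). *Let $Z\subseteq V(G)$, and fix a model of $K_t$ in $G$ with $t\ge2|Z|$. Suppose no separation $(A,B)$ of order less than $|Z|$ has $Z\subseteq B$ and a branch set contained in $A\setminus B$. Then $Z$ is knitted.*

**Lemma 17.** *For all $m,z$ there is an $h$ with the following property. If $G$ has no $m\times m$ grid as an induced minor and $X$ is well-linked with $|X|\ge h$, then every $Z\subseteq X$ of size $z$ is knitted.*

*Proof.* Let $t=z^2+2z$, take $q\ge z$ from Proposition 15, and take the grid model from Proposition 14. Contract its branch sets and delete all other vertices. The resulting induced minor has treewidth at least $q$, so it has a $K_t$ minor. Thus $G$ has a $K_t$ model whose branch sets are unions of grid branch sets.

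Suppose a separation $(A,B)$ of order less than $z$ has $Z\subseteq B$ and a clique branch set in $A\setminus B$. All $t$ clique branch sets then meet $A$. Since $|B\cap X|\ge z$, well-linkedness gives $|A\cap X|\le|A\cap B|$. So no row lies in $A$.

Every row avoiding $A\cap B$ therefore lies in $B\setminus A$, and at least one such row exists. Every column avoiding $A\cap B$ meets this row and also lies in $B\setminus A$. Consequently, a grid branch set can meet $A$ only if its row and its column both meet $A\cap B$. There are fewer than $z^2<t$ such branch sets, a contradiction. Proposition 16 now applies. ∎

*Proof of Theorem 3.* Suppose $G$ has no $m\times m$ grid as an induced minor, and let $M$ be a sufficiently large induced matching with $V(M)$ well-linked. Choose the following distinct edges of $M$:

- $m$ edges to serve as petals, with vertex set $P$;
- an edge $a_yb_y$ for each $y\in P$;
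- an edge $d_{x,y}d_{y,x}$ for each unordered pair of distinct $x,y\in P$.

By Lemma 17, the set of all their endpoints is knitted. Partition it into the sets
$$\{y,a_y\}\quad\text{and}\quad\{b_y\}\cup\{d_{y,x}:x\in P\setminus\{y\}\}\qquad(y\in P),$$
and let $T_y$ and $T_y'$ be the corresponding disjoint connected subgraphs.

Take a path from $y$ to $a_y$ in $T_y$. Let $C_y$ consist of $V(T_y')$ and the vertices of this path other than $y$. The edge $a_yb_y$ makes $C_y$ connected, and $C_y$ contains a neighbor of $y$. The sets $C_y$ are disjoint, avoid $P$, and are pairwise adjacent through the edges $d_{x,y}d_{y,x}$. Contracting them and deleting all other vertices outside $P$ gives an $m$-flower.

The converse is proved in the appendix. ∎

### 5.2 NP-hardness: presence of large flowers

Call a flower *uniform* if, for all $i<j$, the eight vertices with indices $i$ and $j$ induce the same labeled graph. We call this graph its *pattern*. By Ramsey's theorem, every sufficiently large flower contains a large uniform flower as an induced subgraph.

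**Lemma 18.** *If an induced-minor-closed class $\mathcal C$ contains arbitrarily large flowers, then EFX-Orientation with symmetric binary valuations is NP-hard on $\mathcal C$. It is also NP-hard on the graphs $K_a\vee bK_2$, which are both cographs and interval graphs.*

*Proof.* There are finitely many patterns. So for some fixed pattern, $\mathcal C$ contains uniform flowers of every size, and these can be constructed in polynomial time.

We reduce from 3-SAT. Take two variable-disjoint copies of the input formula, with exactly three literal occurrences per clause. Create a *chain link* between consecutive occurrences in each clause. Create a *conflict link* between every two occurrences of complementary literals.

Construct the uniform flower with one petal per link. If petal $i$ represents the link between occurrences $o$ and $o'$, assign $y_i,c_i$ to $o$ and assign $y_i',c_i'$ to $o'$. For each occurrence $o$, contract the clique vertices assigned to it into one vertex $c_o$. The resulting graph belongs to $\mathcal C$.

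Give value 1 to the edges from each $c_o$ to the petal endpoints assigned to $o$, and to the petals representing chain links. All other edges have value 0. Then $G_1$ is a forest with one tree per clause, so Proposition 7 applies.

If the formula is satisfiable, choose a true occurrence $o$ in each clause and root its tree at $c_o$. The roots' 1-neighborhoods contain only petal endpoints. No link joins two chosen occurrences, so no petal contributes both endpoints. Since the petals form an induced matching, the union is independent.

Conversely, take a valid choice of roots, and let $S$ be the union of their 1-neighborhoods. Vertices $c_o$ from different copies of the formula are joined by 0-edges. Hence, in at least one copy, no $c_o$ belongs to $S$. Every petal endpoint has some $c_o$ as a 1-neighbor, so every root in this copy has the form $c_o$.

No conflict link joins two of these root occurrences, as its petal would be a 0-edge inside $S$. The roots thus select a literal in every clause, with no two complementary. The formula is satisfiable.

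For the pattern containing all optional edges, the construction produces graphs of the form $K_a\vee bK_2$. ∎

*Proof of Theorem 1.* If $\lambda$ is bounded, apply Theorem 2. Otherwise, by Theorem 3, $\mathcal C$ contains arbitrarily large flowers or arbitrarily large grids. Lemma 18 handles flowers.

Every planar graph is a minor of a grid. It is therefore an induced minor of that grid with every edge subdivided once, which is an induced subgraph of a larger grid. So in the remaining case $\mathcal C$ contains all planar graphs. There, the symmetric binary problem is NP-hard by [2, Theorem 3]. ∎

## 6 Dichotomy II: One Forbidden Graph

### 6.1 A forbidden induced minor

*Proof of Theorem 4(1).* Write $J_s=K_1\vee sK_2$ and $J_s'=K_2\vee(K_2+sK_1)$. By Theorem 1, it suffices to determine when excluding $H$ bounds $\lambda$.

Both $J_s$ and $J_s'$ are planar, so they are induced minors of large grids. Contracting the clique of an $s$-flower gives $J_s$. To find $J_s'$, consider a uniform $(s+2)$-flower.

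If every petal endpoint is adjacent to every clique vertex with a different index, then $c_{s+2},c_{s+2}',y_{s+1},y_{s+1}',y_1,\dots,y_s$ induce $J_s'$.

Otherwise, after possibly reversing the indices and exchanging primed and unprimed names, $y_1,\dots,y_s$ are nonadjacent to two clique vertices $p,q$ with indices $s+1$ and $s+2$. Contract $\{c_1,\dots,c_s\}$ to $a$, and contract $\{y_1',c_1',\dots,y_s',c_s'\}$ to $b$. Then $a,b,p,q,y_1,\dots,y_s$ induce $J_s'$. By Theorem 3, excluding an induced minor of $J_s$ or $J_s'$ therefore bounds $\lambda$.

Conversely, suppose excluding $H$ bounds $\lambda$. By Theorem 3, $H$ is an induced minor of every large grid and every large flower. This has three consequences, each a property preserved by vertex deletion and edge contraction:

- From grids, $H$ is planar.
- From flowers with all optional edges, $H=K_a\vee F$, where $a\ge0$ and $F$ has maximum degree at most one.
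- From flowers with no optional edges, the vertices of degree at least three in $H$ form a clique.

If $a\le1$, then $H$ is an induced subgraph of some $J_s$. If $a=2$, then $F$ has at most one edge, and $H$ is an induced subgraph of some $J_s'$. If $a\ge3$, then $H$ is complete and planar, so it is an induced subgraph of $K_4$ and hence of $J_1'$. ∎

### 6.2 A forbidden induced subgraph

*Proof of Theorem 4(2).* Graphs with no induced $sK_2$ have $\lambda<s$. Graphs with no induced $P_3$ are disjoint unions of cliques and have $\lambda\le1$. Theorem 2 gives both algorithms.

A triangle-free induced subgraph of $K_a\vee bK_2$ is a star or an induced subgraph of $bK_2$. So every remaining $H$ contains a triangle, contains an induced claw $K_{1,3}$, or is not an induced subgraph of any $K_a\vee bK_2$. Lemma 18 covers the last case. It remains to prove hardness on triangle-free graphs and on claw-free graphs.

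*Triangle-free graphs.* In the instances of Lemma 18, replace each 0-edge $uv$ by a path $uabv$ with values $0,1,0$, as in [19]. The new tree $ab$ can be rooted without conflict exactly when $u$ and $v$ are not both 1-neighbors of roots. The instances are therefore equivalent. Every original cycle contains a 0-edge, so no triangle remains.

*Claw-free graphs.* We reduce from 3-Dimensional Matching on equal-sized sets $A,B,C$. By duplicating triples, assume that each element of $C$ lies in at least two triples. Take two disjoint copies of the instance.

For each triple $t$, create vertices $x_t,y_t,c_t$. Make each of the following sets a clique:

- $\{x_t,y_t:t\ni a\}$ for each $a\in A$;
- $\{y_t,c_t:t\ni b\}$ for each $b\in B$;
- the set of all $c_t$, over both copies.

Each vertex lies in at most two of these cliques, so the graph is claw-free. Give value 1 to all edges $x_ty_t$ and $y_tc_t$. For each $c\in C$, also give value 1 to a path through $\{c_t:t\ni c\}$. All other edges have value 0. There is one 1-tree for each element of $C$ in each copy.

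The root $x_t$ has 1-neighborhood $\{y_t\}$, while every other root has some $c_{t'}$ as a 1-neighbor. As in Lemma 18, a valid rooting uses only roots $x_t$ in at least one copy. Such roots are compatible exactly when their triples share no element of $A\cup B$. Thus a valid rooting exists if and only if a perfect 3-dimensional matching exists. ∎

## 7 Parameterized Analysis

*Proof of Theorem 5.* We reduce from Multicolored Independent Set, which is W[1]-hard parameterized by the number $k$ of color classes [5]. Assume each class $V_i$ has at least two vertices, and make it a clique. Attach a new leaf to every vertex. Give value 1 to the leaf edges and to a Hamiltonian path in each $V_i$, and give value 0 to all other edges.

Every root of the $i$-th tree has a 1-neighbor in $V_i$. Rooting at the leaf attached to $v$ gives exactly the 1-neighborhood $\{v\}$. By Proposition 7, the two instances are equivalent.

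Every edge meets some clique $V_i$, and at most one edge of an induced matching meets each clique. Hence $\lambda\le\mu\le k$. ∎

## 8 Concluding Remarks

Unless P = NP, neither assumption in Theorem 1 can be dropped.

Closure under contraction is needed for the hardness half. Bipartite graphs have unbounded $\lambda$, yet always admit an EFX orientation [19]. The near-bipartite case of [2] is likewise a separate source of tractability.

A restriction on valuations is needed for the algorithm. Envy-free orientation is NP-hard with symmetric additive values in $\{1,2\}$ [8]. As in the reduction of [8], add two agents joined by a 1-edge, and then add all missing edges with value 0. The holder of the new 1-edge can receive nothing else. Every original agent therefore receives a 0-edge, and EFX among them becomes envy-freeness. So additive values in $\{0,1,2\}$ are hard on complete graphs, where $\lambda=1$.

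We leave open whether the exponent $O(\lambda^3)$ can be made linear, and whether Theorem 4(2) extends to finitely many forbidden induced subgraphs.

## A Appendix

### Additional related work

*Induced matchings and width.* Enumerating maximal independent sets within the parts of a decomposition is the idea behind Yolov's induced matching treewidth [17], developed further in [9]. Its boundedness under a forbidden structure is studied in [12]. That parameter does not govern EFX orientation: it is at most one on chordal graphs, where Lemma 18 gives NP-hardness.

*Separators.* The components $\beta(Y)$ form a haven in the standard sense of graph minor theory. The uncrossing in Lemma 12 follows the method used for important separators [10].

*Multigraphs.* Our results concern simple graphs. With parallel edges, the problem is NP-hard even in the bipartite case [13].

### Proof of Lemma 8

Two agents share at most one edge, and valuations are monotone and non-compensatory. So $u$ strongly envies $v$ exactly when $uv\in X_v$, $|X_v|\ge2$, and $w_u(uv)$ is positive and exceeds the value of every edge in $X_u$.

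Given an EFX orientation, set $s_v=1$ exactly when $|X_v|\le1$. Let $p_v$ be a most valuable edge of $X_v$, or $\bot$ if the bundle is empty. Conditions (E1) and (E3) are immediate. If $w_u(uv)>w_u(p_u)$, then $v$ holds $uv$, and EFX forces $X_v=\{uv\}$. This is (E2).

Conversely, give each picked edge to the agent who picks it, which is possible by (E1). Give every other edge to an endpoint with $s=0$, which exists by (E3). If $u$ strongly envied $v$, then $w_u(uv)>w_u(p_u)$, so $s_v=1$ by (E2). But then $v$ holds only one edge, a contradiction. ∎

### Proof of Lemma 11

If $P$ lies outside $\beta(Z)$, then it is a component of $G-Z$. In that case $N[P]$ misses $\beta(Z)$, and both claims follow.

Otherwise, fix $x\in P\subseteq\beta(Z)$. Choose $v\ne x$ with $x\notin\beta(Z+v)$, minimizing $|\beta(Z+v)|$. We have $v\in\beta(Z)$, since otherwise $\beta(Z+v)=\beta(Z)$.

We claim that $v\in\mathrm{bl}(Z)$. If not, there is $v'\ne v$ with $v\notin\beta(Z+v')$, and again $v'\in\beta(Z)$. The set $\beta(Z+v')+v'$ is connected, big, and disjoint from $Z+v$. By (B1), it lies in $\beta(Z+v)$, so it misses $x$. Thus $v'$ contradicts the choice of $v$.

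It follows that $P$ avoids $Z+v$. Since $P$ is connected and contains $x$, the set $N[P]$ misses $\beta(Z+v)$. But $\beta(Z+v)$ contains $\mathrm{bl}(Z)\setminus\{v\}$ and more than $\kappa$ vertices of $W$. Both claims follow. ∎

### Proof of the converse in Theorem 3

We first show that $\lambda(H)\le\lambda(G)$ whenever $H$ is an induced minor of $G$. Let $M$ attain $\lambda(H)$. For each edge of $M$, choose an edge of $G$ between the corresponding branch sets. These edges form an induced matching $M'$.

Given a separation $(A,B)$ of $G$, let $A'$ and $B'$ consist of the vertices of $H$ whose branch sets meet $A$ and $B$, respectively. Then $(A',B')$ is a separation of $H$. A connected set meeting both $A$ and $B$ meets $A\cap B$, so
$$|A\cap B|\ge|A'\cap B'|\ge\min\{|A'\cap V(M)|,|B'\cap V(M)|\}\ge\min\{|A\cap V(M')|,|B\cap V(M')|\}.$$
Thus $V(M')$ is well-linked.

In an $m$-flower, let $X$ be the set of petal endpoints. For any separation $(A,B)$, the clique lies in one side, say $B$. For each vertex of $A\cap X$, either it or its partner in the clique belongs to $A\cap B$. Hence $|A\cap B|\ge|A\cap X|$, and $\lambda\ge m$.

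In the $3m\times3m$ grid, let $X$ be the vertex set of an induced matching of size $m$ in the first row. If $(A,B)$ has order less than $2m$, some row avoids $A\cap B$ and lies in one side, say $B\setminus A$. The column of each vertex of $A\cap X$ then meets $A\cap B$. Again $|A\cap B|\ge|A\cap X|$, so $\lambda\ge m$. ∎
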